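\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Xr}{X^{\mathrm{ref}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title{Lyapunov Exponents and the Long-Time Iteration Count of Multilevel MGRIT for Nonlinear Stochastic Equations with Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many iterations multigrid reduction in time (MGRIT) with F-relaxation, and in particular parareal, needs to resolve a long trajectory of a nonlinear stochastic differential equation. The equation is posed on the torus, with nondegenerate additive noise and a smooth drift that satisfies a generic aperiodicity condition. It is discretized by the Euler--Maruyama method on any fixed number of levels, with coarsest step $h$. No contractivity is assumed. Let $\lambda$ be the top Lyapunov exponent. For sufficiently small tolerances, as the time horizon $T\to\infty$ and then $h\to0$, the iteration count is almost surely asymptotic to
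\[
\frac{\log T}{p_*\log(1/h)}\quad\text{if }\lambda<0,
\qquad\qquad
\frac{\lambda T}{\log(1/h)}\quad\text{if }\lambda>0,
\]
where $p_*$ is the positive zero of the moment Lyapunov function. The result is uniform in the coarsening factors, and the upper bounds are also uniform in the number of levels. For small $h$, the iteration converges geometrically in mean square, uniformly in time, if $\lambda<0$. It does not converge in this sense if $\lambda>0$. We also prove time-uniform geometric convergence, with exponential Euler propagators and small $h$, for damped scalar reaction--diffusion equations on the circle driven by space-time white noise. The reaction term may be any $C_b^2$ function, with no restriction on its size.
\end{abstract}

\section{Introduction}

Parallel-in-time methods are most attractive for very long trajectories. Such trajectories are common in stochastic simulation, where one waits for rare transitions or accumulates time averages. Every outer iteration repeats the work of a sequential solve. The central question is therefore how the number of iterations grows with the time horizon $T$.

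Parareal~\cite{LMT} and its multilevel form, multigrid reduction in time (MGRIT)~\cite{Falgout}, have a detailed linear convergence theory~\cite{GV,Dobrev,Hessenthaler}. Zhang and Xu~\cite{ZX} recently analyzed a three-level method with F-relaxation (F-MGRIT) for linear stochastic evolution equations with additive noise. They proved a geometric mean-square bound that is independent of $T$, error orders for fixed iteration counts, and finite termination. Their drift operator is negative definite, so that every mode is damped at every time. For general nonlinear equations, the estimates of~\cite{Bal,GH,BW} concern a fixed time interval. Their constants grow exponentially with $T$, which allows an iteration count proportional to $T$.

Computations indicate that the long-time behavior depends on the dynamics. Legoll, Leli\`evre, and Sharma~\cite{LLS} found that parareal loses its efficiency on long Langevin trajectories. Vargas et al.~\cite{VFGS,VB} observed exponentially growing residuals for chaotic systems. Assuming a linear convergence factor $\rho$, they derived heuristically a count of order $\lambda T/\log(1/\rho)$, where $\lambda$ is the top Lyapunov exponent. For Gauss--Newton methods, Gonzalez et al.~\cite{Gonzalez} related $\lambda$ to the conditioning of the space-time problem; see also~\cite{Modern}. Their hypothesis bounds the Jacobian products along \emph{every} sequence of states. When $\lambda<0$, it excludes systems that contract on average but expand in some regions, for which they report sublinear counts numerically. To our knowledge, matching upper and lower bounds on the long-time iteration count of parareal or MGRIT have not been proved in either regime.

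The main difficulty is that the error cannot be linearized. On a long interval, each fixed iterate repeatedly moves a distance of order one away from the reference trajectory, even when $\lambda<0$. An upper bound must show that these excursions do not spread to later iterates too quickly. A lower bound must show that they do spread, for arbitrarily many iterates and despite possible cancellations. We treat all iterates as one stochastic process and give the $j$th error the weight $R^{j+1}$, with $R$ of order $1/h$. This weighting is related to the generating functions of Gander and Hairer~\cite{GH}. We show that the logarithm of the weighted error behaves like the logarithm of a tangent vector, except in windows of bounded width around the multiples of $\log R$. In such a window, one iterate has saturated. The Brownian fluctuations that the coarsest grid does not see then pass the error to the next iterate, with a probability bounded below independently of $h$.

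We study the equation
\begin{equation}\label{eq:model}
\mathrm dX_t=b(X_t)\dd t+\sigma\dd W_t,\qquad X_0=x_0,
\end{equation}
on the torus $\T^d$, with $\sigma$ invertible and $b$ smooth and subject to the generic Assumption~\ref{ass}. The method has Levels $0,\dots,L$, Euler--Maruyama propagators, arbitrary coarsening factors, and coarsest step $h$. Arithmetic is exact, and errors are measured relative to the Level-0 trajectory. The contributions are the following.
\begin{enumerate}
\item We find the iteration count with its leading constant (Theorem~\ref{thm:main}). For fixed $L$ and small tolerances, as $T\to\infty$ and then $h\to0$, it is asymptotic to $\log T/(p_*\log(1/h))$ if $\lambda<0$, and to $\lambda T/\log(1/h)$ if $\lambda>0$. Here $p_*\in(0,d]$ is the positive zero of the moment Lyapunov function. The same formulas hold for the computable stopping rule that compares successive iterates.

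\item For $\lambda\ne0$, fixed $L$, and small $h$, we show that the iteration converges in mean square uniformly in time if and only if $\lambda<0$ (Corollary~\ref{cor:ms}). The convergence is then geometric, with constants independent of $L$. If $p_*\le2$, the exact time-uniform order of the $k$th iterate is $(k+1)p_*/2$.

\item We show that time-uniform geometric convergence does not require a contractive drift in infinite dimensions either (Theorem~\ref{thm:spde}). For fixed $L$, small $h$, and exponential Euler propagators, it holds for damped scalar reaction--diffusion equations on the circle with space-time white noise and any $C_b^2$ reaction term.
\end{enumerate}

Section~\ref{sec:setting} states the assumptions and the properties of the flow that we need. Section~\ref{sec:method} defines the iteration, and Section~\ref{sec:weighted} analyzes the weighted error. Section~\ref{sec:long} proves the long-time estimates. Section~\ref{sec:spde} treats reaction--diffusion equations, and Section~\ref{sec:conclusion} lists the remaining questions.

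\section{Problem setting and preliminaries}\label{sec:setting}

Let $W$ be a standard Brownian motion in $\R^d$ with filtration $(\mathcal F_t)$. We write $\E_t$ and $\Pp_t$ for conditioning on $\mathcal F_t$. The drift $b:\R^d\to\R^d$ is smooth and $\Z^d$-periodic, $B:=\sup\|b'\|$, and $\sigma$ is an invertible matrix. On $\T^d=\R^d/\Z^d$ we use the chordal distance
\[
|z|_\T:=\frac1\pi\Bigl(\sum_{i=1}^d\sin^2\pi z_i\Bigr)^{1/2},
\]
whose square is smooth. A vector $z\in[-\frac12,\frac12]^d$ is called \emph{reduced}; it satisfies $\frac2\pi|z|\le|z|_\T\le|z|$. The constants $c,C>0$ may change from line to line. They never depend on $x_0$, the time, the iteration index, the step sizes, or the coarsening factors. They depend on $L$ only in statements where $L$ is fixed.

\begin{assumption}\label{ass}
For every $v\in\R^d\setminus\{0\}$, the function $v\cdot b$ has no period outside $\Z^d$.
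\end{assumption}

This holds on an open dense set of drifts. Indeed, choose $d$ bases of $\Z^d$ that are disjoint up to sign. Generically, any $d$ of the real parts of the corresponding $d^2$ Fourier coefficients of $b$ are linearly independent. A vector $v\ne0$ then annihilates at most $d-1$ of them, so the Fourier support of $v\cdot b$ contains a basis of $\Z^d$.

Let $\varphi_{s,t}$ be the flow of~\eqref{eq:model} on $\R^d$, and set $\varphi_t:=\varphi_{0,t}$ and $\Phi_t(x):=D\varphi_t(x)$. Since the noise is additive and nondegenerate, the law of $t\mapsto\varphi_t(x)$ has full support among continuous paths from $x$. Moreover, $\ee^{-Bt}|v|\le|\Phi_t(x)v|\le\ee^{Bt}|v|$, and $D^2\varphi_t$ has a deterministic bound. Hence, for each $M\in\N$, there is $r_M>0$ such that
\begin{equation}\label{eq:near}
\tfrac12|\Phi_M(o)z|\le|\varphi_M(y+z)-\varphi_M(y)|_\T\le\pi\|\Phi_M(o)\|\,|z|_\T
\end{equation}
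whenever $z$ is reduced, $|z|_\T\le r_M$, and $|y-o|_\T\le r_M$.

At any positive time, the transition density on $\T^d$ is bounded above and below by positive constants. Kingman's theorem therefore gives a number $\lambda$, the \emph{top Lyapunov exponent}, such that
\begin{equation}\label{eq:lambda}
t^{-1}\log\|\Phi_t(x)\|\to\lambda\quad\text{almost surely for each $x$, and in $L^1$ uniformly in $x$.}
\end{equation}
By submultiplicativity, the \emph{moment Lyapunov function}
\[
\Lambda(p):=\lim_{t\to\infty}\frac1t\log\sup_x\E\|\Phi_t(x)\|^p=\inf_{t>0}\frac1t\log\sup_x\E\|\Phi_t(x)\|^p,\qquad p\ge0,
\]
is well defined. It is convex, and $\Lambda(0)=0$. Since $\int_{\T^d}\det\Phi_t(x)\dd x=1$, we have $\Lambda(d)\ge0$. If $\lambda<0$, then $\sup_x\E\log\|\Phi_M(x)\|<0$ for some $M$, so $\Lambda(p)<0$ for small $p>0$. In that case $\Lambda$ has a unique positive zero $p_*\in(0,d]$, with $\Lambda<0$ on $(0,p_*)$ and $\Lambda>0$ on $(p_*,\infty)$.

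The role of this zero as a tail exponent is classical~\cite{Kesten,BS}. The next two lemmas are versions of known results on random matrix products and stochastic flows~\cite{FK,Arnold,BS,Bax91}. We prove them under Assumption~\ref{ass}, which is in force through Section~\ref{sec:long}.

\begin{lemma}\label{lem:tangent}
For each $p>0$ there is $c>0$ such that $\E|\Phi_t(x)v|^p\ge c\,\ee^{t\Lambda(p)}$ for all $t\ge1$, all $x$, and all unit vectors $v$. Moreover,
\[
\lim_{n\to\infty}\frac1n\inf_{x,\,|v|=1}\E\log|\Phi_n(x)v|=\lambda.
\]
\end{lemma}

\begin{proof}
Fix $\tau\in(0,1]$ with $\ee^{B\tau}\le3/2$, and let $x\in[0,1]^d$. On $[0,\tau]$ write $W_s=\beta_s+sW_\tau/\tau$, where the bridge $\beta$ is independent of $W_\tau$. For fixed $\beta$, the derivative of the map $\sigma W_\tau\mapsto y:=\varphi_\tau(x)$ is within $1/2$ of the identity, and $y-x-\sigma W_\tau$ is bounded. The map is therefore a diffeomorphism of $\R^d$, and the conditional density of $y$ given $\beta$ is at least $c$ on $[0,1]^d$. We can write $\Phi_\tau(x)=\mathsf J(x,y,\beta)$ with $\mathsf J$ bounded and continuous. As $\beta$ varies, the trajectory ranges over all continuous paths from $x$ to $y$.

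We claim that $w\cdot\mathsf J(x,y,\cdot)v$ does not vanish identically for unit vectors $v,w$. By rapid switching, every constant matrix in the convex hull of $b'(\R^d)$ is a weak-$*$ limit of $b'$ along such paths. Fundamental matrices converge under these limits. The hull contains $\int_{\T^d}b'=0$, and hence $\theta b'(z)$ for all $\theta\in[0,1]$ and $z\in\R^d$. If the claim failed, we would have $w\cdot\ee^{\tau\theta b'(z)}v=0$. Differentiation at $\theta=0$ would show that $w\cdot b$ is constant along $v$, contrary to Assumption~\ref{ass}. By full support and compactness,
\[
\Pp\bigl(|w\cdot\mathsf J(x,y,\beta)v|\ge c\bigr)\ge c\qquad\text{for all fixed }x,y\in[0,1]^d,\ |v|=|w|=1.
\]

Now condition on the noise increments after time $\tau$, and take for $w$ a top right singular vector of $D\varphi_{\tau,t}(y)$. Then $|\Phi_t(x)v|\ge\|D\varphi_{\tau,t}(y)\|\,|w\cdot\mathsf Jv|$. Integration over $y\in[0,1]^d$ gives
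\begin{equation}\label{eq:align}
\Pp\bigl(|\Phi_t(x)v|\ge c\|\Phi_t(x)\|\bigr)\ge c
\end{equation}
and
\[
\E|\Phi_t(x)v|^p\ge c\int_{\T^d}\E\|D\varphi_{\tau,t}(y)\|^p\dd y\ge c\sup_{x'}\E\|\Phi_t(x')\|^p\ge c\,\ee^{t\Lambda(p)}.
\]
The middle inequality uses the upper bound on the transition density.

In the second assertion, the upper limit is at most $\lambda$ by~\eqref{eq:lambda}. Suppose that the lower limit is smaller. The chain $(\varphi_n(x),\Phi_n(x)v/|\Phi_n(x)v|)$ is Feller on a compact space. Averaging its laws from minimizing initial points yields a stationary measure under which the mean of $\log|\Phi_1(x)v|$ is less than $\lambda$. Some ergodic component has the same property. Birkhoff's theorem then gives $(x,v)$ for which $n^{-1}\log|\Phi_n(x)v|$ converges almost surely to a constant less than $\lambda$. This contradicts~\eqref{eq:lambda} and~\eqref{eq:align}.
\end{proof}

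\begin{lemma}\label{lem:sync}
If $\lambda<0$ and $0<p<p_*$, then $\E|\varphi_t(x)-\varphi_t(y)|_\T^p\le C\ee^{-ct}|x-y|_\T^p$ for all $x,y$ and $t\ge0$.
\end{lemma}

\begin{proof}
The difference $z_t=\varphi_t(x)-\varphi_t(y)$ solves $\dot z=b(y_t+z)-b(y_t)$ with $y_t=\varphi_t(y)$. Regard $y_t$ as a piecewise constant control, and let $S\subset\T^d$ be the closure of the set reachable from $z_0$. This set is forward invariant under every constant control. Let $z$ be a reduced representative of a point of $S$, with $|z|$ minimal. If $z\ne0$, the function $y\mapsto z\cdot(b(y+z)-b(y))$ has mean zero and, by Assumption~\ref{ass}, is not identically zero. Some constant control then decreases $|z|$, which is impossible. Thus $0\in S$. By full support, every pair of trajectories comes arbitrarily close with positive probability.

Choose $M$ with $\sup_x\E(\pi\|\Phi_M(x)\|)^p\le1/2$, and put $r=r_M$. By the preceding paragraph, lower semicontinuity, and compactness, there is $n$ such that $\Pp(\min_{j\le n}|z_{jM}|_\T<r/2)\ge c$ for all $x,y$. Set $U_j:=(|z_{jM}|_\T\wedge r)^p$. By~\eqref{eq:near}, this is a supermartingale, and $\E U_1\le U_0/2$ if $|z_0|_\T\le r$. If $|z_0|_\T>r$, optional stopping gives $\E U_n\le(1-c(1-2^{-p}))U_0$. Hence $\E U_n\le\theta U_0$ for all pairs, with a fixed $\theta<1$. Iteration proves the lemma, since $U_j$ is comparable to $|z_{jM}|_\T^p$.
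\end{proof}

\begin{remark}\label{rem:examples}
For $d=1$, Assumption~\ref{ass} says that $b$ has minimal period one. If $m$ is the invariant density, then $\lambda=\int b'm=-\frac{\sigma^2}2\int(m')^2/m<0$. Lemma~\ref{lem:tangent} and $\int\Phi_t(x)\dd x=1$ give $p_*=1$. Divergence-free drifts have $\lambda\ge0$; criteria for strict positivity are given in~\cite{Bax89}.
\end{remark}

\section{Multilevel temporal discretization and F-MGRIT iteration}\label{sec:method}

Let $L\ge1$, and let $h_0<\dots<h_L=h$ be step sizes with integer coarsening factors $h_\ell/h_{\ell-1}\ge2$. We assume that $1/h\in\N$. A \emph{cell} of Level $\ell$ is an interval $[nh_\ell,(n+1)h_\ell]$, $n\ge0$. Its \emph{children} are the cells of Level $\ell-1$ that it contains. The propagator on a cell $I=[s,t]$ is
\[
G_I(x):=x+|I|\,b(x)+\sigma(W_t-W_s).
\]
Let $F_{s,t}$ be the composition of the Level-0 propagators between $s$ and $t$. The reference trajectory is $\Xr_t:=F_{0,t}(x_0)$. Maxima and suprema of discrete quantities over time are taken over Level-0 points unless stated otherwise.

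Given the iterate $X^{(k)}$, define the corrected propagators of the full approximation scheme from fine to coarse. On Level 0, set $\Psi_I^{(k)}:=G_I$. If $I=[s,t]$ has children $I_1,\dots,I_J$ in temporal order, set
\begin{equation}\label{eq:fas}
\Psi_I^{(k)}(y):=G_I(y)+\Psi_{I_J}^{(k)}\circ\dots\circ\Psi_{I_1}^{(k)}(X_s^{(k)})-G_I(X_s^{(k)}).
\end{equation}
For a grid point $t>0$, let $I(t)=[s,t]$ be the cell of highest level that ends at $t$. The next iterate is
\begin{equation}\label{eq:update}
X_0^{(k+1)}:=x_0,\qquad X_t^{(k+1)}:=\Psi_{I(t)}^{(k)}(X_s^{(k+1)}).
\end{equation}
The initial iterate $X^{(0)}$ is defined by~\eqref{eq:update} with $\Psi_I^{(-1)}:=G_I$.

Thus~\eqref{eq:update} is a sequential solve on Level $L$, followed by F-relaxation on each finer level. For $L=1$ this is parareal. For $L=2$ it is the cycle of~\cite{ZX}, here with Euler--Maruyama propagators and initialization on the coarsest level. All iterates are adapted, and they do not depend on the horizon $T$. Shifting an iterate by a lattice vector does not change~\eqref{eq:fas}. The method is therefore well defined on $\T^d$, and we may choose new lifts to $\R^d$ at any Level-$L$ point.

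We treat two stopping rules together. For $j\ge-1$, put
\[
\bar X^{(j)}:=\Xr\quad\text{(error rule)}\qquad\text{or}\qquad\bar X^{(j)}:=X^{(j+1)}\quad\text{(increment rule)}.
\]
In either case, set $e^{(j)}:=X^{(j)}-\bar X^{(j)}$ for $j\ge0$. The \emph{iteration count} is
\[
K(T,\varepsilon):=\min\Bigl\{k\ge0:\ \max_{t\le T}|e_t^{(k)}|_\T\le\varepsilon\Bigr\}.
\]
It is nondecreasing in $T$.

\section{Weighted error analysis on bounded time intervals}\label{sec:weighted}

Fix $k\ge0$ and $R\ge1$. For a sequence $u=(u^{(j)})_{j=0}^k$, define
\[
\|u\|_R:=\Bigl(\sum_{j=0}^kR^{2(j+1)}|u^{(j)}|^2\Bigr)^{1/2}.
\]
Missing entries are taken to be zero. The shift $(u^{(j)})\mapsto(u^{(j-1)})$ has norm at most $R$.

\subsection{Interlevel estimates}

For a cell $I=[s,t]$, let $D_I:=F_{s,t}-G_I$, and define $\rho_I^{(j)}$ by
\begin{equation}\label{eq:rho}
\Psi_I^{(j)}(y)=G_I(y)+D_I(X_s^{(j)})+\rho_I^{(j)}.
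\end{equation}
The term $\rho_I^{(j)}$ measures the effect of the inexact intermediate solves and vanishes on Levels 0 and 1. For $j=-1$, the last two terms of~\eqref{eq:rho} are read as zero. The following lemma is deterministic and holds in any Banach space.

\begin{lemma}\label{lem:tree}
Suppose that each $G_I$ is $\ee^{B|I|}$-Lipschitz. Let $a<a'\le a+M$ be Level-$L$ points. Suppose that, for each cell $I=[s,t]\subset[a,a']$,
\[
|D_I(x)|\le\kappa_I,\qquad|D_I(x)-D_I(y)|\le\kappa_I|x-y|
\]
for all $x,y$ of the form $F_{r,s}(X_r^{(j)})$ with $a\le r\le s$ and $j\ge0$. Set
\[
\kappa:=\sum_{I\subset[a,a']}\kappa_I,\qquad\xi_t^{(j)}:=X_t^{(j)}-F_{a,t}(X_a^{(j)}),\qquad U:=1+\bigl\|(X_a^{(j)}-X_a^{(j+1)})_{j<k}\bigr\|_R.
\]
Then, for all $t\in[a,a']$ and all cells $I\subset[a,a']$,
\[
\|\xi_t\|_R\le(\ee^{CR\kappa}-1)U,\qquad\|\rho_I\|_R\le C\kappa(\ee^{CR\kappa}-1)U,
\]
where $C$ depends only on $B$ and $M$. The same holds with $\|u\|_R$ replaced by $\max_jR^{j+1}|u^{(j)}|$.
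\end{lemma}

\begin{proof}
Let $\xi^*(t):=\max_{a\le r\le t}\|\xi_r\|_R$, and write $s_I$ for the left endpoint of $I$. Let $I'$ be a child of $I$, and put $z:=F_{s_I,s_{I'}}(X_{s_I}^{(j)})$. By~\eqref{eq:rho}, $\Psi_{I'}^{(j)}(z)$ differs from the fine propagation of $z$ across $I'$ by
\[
D_{I'}(X_{s_{I'}}^{(j)})-D_{I'}(z)+\rho_{I'}^{(j)},\qquad\text{where}\quad|X_{s_{I'}}^{(j)}-z|\le|\xi_{s_{I'}}^{(j)}|+\ee^{Bh}|\xi_{s_I}^{(j)}|.
\]
Telescoping the composition in~\eqref{eq:fas} gives
\[
\|\rho_I\|_R\le\ee^{B|I|}\sum_{I'\text{ child of }I}\bigl(C\kappa_{I'}\xi^*(s_{I'})+\|\rho_{I'}\|_R\bigr).
\]
The lengths of nested cells sum to at most $2h$. Recursion over the levels therefore yields
\begin{equation}\label{eq:rhobound}
\|\rho_I\|_R\le C\sum_{I'\subsetneq I}\kappa_{I'}\xi^*(s_{I'}).
\end{equation}

Next, let $I=I(t)=[s,t]$ and $y^{(j)}:=F_{a,s}(X_a^{(j)})$. By~\eqref{eq:update} and~\eqref{eq:rho},
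\[
\xi_t^{(j)}=G_I(X_s^{(j)})-G_I(y^{(j)})+D_I(X_s^{(j-1)})-D_I(y^{(j)})+\rho_I^{(j-1)}.
\]
For $j\ge1$ we have $|X_s^{(j-1)}-y^{(j)}|\le|\xi_s^{(j-1)}|+\ee^{BM}|X_a^{(j-1)}-X_a^{(j)}|$. For $j=0$ we use $|D_I(y^{(0)})|\le\kappa_I$. Hence
\[
\|\xi_t\|_R\le\ee^{B|I|}\|\xi_s\|_R+CR\kappa_I(U+\xi^*(s))+R\|\rho_I\|_R.
\]
The cells $I(t),I(s),\dots$ tile $[a,t]$. Summing over them and using~\eqref{eq:rhobound}, we obtain
\[
\xi^*(t)\le CR\sum_{I\subset[a,t]}\kappa_I\bigl(U+\xi^*(s_I)\bigr).
\]
Since $s_I<t$ in this sum, the discrete Gronwall inequality gives $U+\xi^*(t)\le U\ee^{CR\kappa}$. Together with~\eqref{eq:rhobound}, this proves both bounds. The argument is identical for the weighted maximum norm.
\end{proof}

For the Euler--Maruyama propagators and $I=[s,t]$,
\begin{equation}\label{eq:D}
D_I(x)=h_0\sum_{r\in[s,t)}\bigl[b(F_{s,r}(x))-b(x)\bigr],
\end{equation}
where $r$ runs over Level-0 points. Also $F_{s,r}(x)=x+\sigma(W_r-W_s)+O(|I|)$ in $C^1$. We may thus take
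\[
\kappa_I=C|I|\omega_I,\qquad\omega_I:=|I|+\sup_{r\in I}|W_r-W_s|,
\]
with the supremum over all real $r\in I$. For a Level-$L$ point $t$, let $\bar\kappa_t$ be the sum of $\kappa_I$ over all cells in $[t,t+h]$. Then
\begin{equation}\label{eq:kappa}
\|\bar\kappa_t\|_{L^q}\le C\sqrt q\sum_{\ell=0}^Lh\,h_\ell^{1/2}\le C\sqrt q\,h^{3/2},\qquad q\ge1.
\end{equation}
Thus $h^{-3/2}\bar\kappa_t$ has Gaussian tails, uniformly in $L$.

\subsection{Coupled error propagation}

From now until the end of Section~\ref{sec:long}, let
\[
h^{1/2}\le\eta\le1,\qquad R:=\eta/h.
\]
The constants in Lemmas~\ref{lem:step}--\ref{lem:unsat} do not depend on $\eta$. With the convention $|e_t^{(-1)}|_\T:=1$, the weighted error is
\[
V_t:=\Bigl(\sum_{j=-1}^kR^{2(j+1)}|e_t^{(j)}|_\T^2\Bigr)^{1/2},\qquad V_0=1.
\]
For a Level-$L$ point $t$, set
\[
Z_t:=h_0\sum_{r\in[t,t+h)}(W_r-W_t),\qquad\Gamma_t^{(j)}:=b'(X_t^{(j)})-b'(\bar X_t^{(j)})\quad(j\ge0),\qquad\Gamma_t^{(-1)}:=-b'(\bar X_t^{(-1)}).
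\]

\begin{lemma}\label{lem:step}
For every Level-$L$ point $t$ and $0\le j\le k$,
\begin{equation}\label{eq:rec}
e_{t+h}^{(j)}=e_t^{(j)}+h\bigl[b(X_t^{(j)})-b(\bar X_t^{(j)})\bigr]+\Gamma_t^{(j-1)}\sigma Z_t+r_t^{(j)},
\end{equation}
where $\|r_t\|_R\le\chi_tV_t$. Here $\chi_t$ depends only on the Brownian increments in $[t,t+h]$, and $\|\chi_t\|_{L^q}\le C_q\eta h$ for all $q$. Moreover, $V_s\le C(1+\chi_t)V_t$ for $s\in[t,t+h]$.

For each $L$ there is $\eta_L>0$ such that, if $\eta\le\eta_L$, then also
\begin{equation}\label{eq:inverse}
\|e_{t+h}-e_t\|_R\le\tfrac12V_t,\qquad\E_tV_{t+h}^{-1}\le(1+Ch)V_t^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $I=[t,t+h]$. Taylor expansion in~\eqref{eq:D} gives $D_I(x)=b'(x)\sigma Z_t+\widetilde D(x)$, where $\widetilde D$ is periodic and $\|\widetilde D\|_{C^1}\le Ch(h+\omega_I^2)$. Subtracting the recursions for $X^{(j)}$ and $\bar X^{(j)}$ gives~\eqref{eq:rec} with
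\[
r_t^{(j)}=\widetilde D(X_t^{(j-1)})-\widetilde D(\bar X_t^{(j-1)})+\rho_I^{(j-1)}-\bar\rho^{(j)}.
\]
Here $\widetilde D(X_t^{(-1)})$ is read as zero. The last term is $\bar\rho^{(j)}=0$ for the error rule and $\bar\rho^{(j)}=\rho_I^{(j)}$ for the increment rule.

Apply Lemma~\ref{lem:tree} on $I$, with lifts for which the differences $X_t^{(j)}-X_t^{(j+1)}$ are reduced. Then $U\le CV_t$, so $\|r_t\|_R\le\chi_tV_t$ with
\[
\chi_t:=CRh(h+\omega_I^2)+C(R\bar\kappa_t)^2\ee^{CR\bar\kappa_t}.
\]
The moment bound follows from~\eqref{eq:kappa}. The estimate for $\xi$ in Lemma~\ref{lem:tree}, with $k+1$ in place of $k$ for the increment rule, gives $V_s\le C\ee^{CR\bar\kappa_t}V_t\le C(1+\chi_t)V_t$.

By~\eqref{eq:D}, the deterministic choice $\kappa_{I'}=C|I'|$ for all cells $I'\subset I$ is also admissible. It gives $\kappa\le CLh$ and
\[
\|e_{t+h}-e_t\|_R\le C\bigl(h+\eta+(L\eta)^2\ee^{CL\eta}\bigr)V_t.
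\]
This proves the first bound in~\eqref{eq:inverse}. As a function of $e$, with respect to $\|\cdot\|_R$, the quantity $V$ is $1$-Lipschitz, and $V^2$ has second derivative at most $2$. The first two derivatives of $V^{-1}$ are thus bounded by $V^{-2}$ and $CV^{-3}$. Along the segment from $e_t$ to $e_{t+h}$ we have $V\ge V_t/2$. The variable $Z_t$ is centered, independent of $\mathcal F_t$, and of size $h^{3/2}$. Hence~\eqref{eq:rec} gives
\[
\|\E_t(e_{t+h}-e_t)\|_R\le ChV_t,\qquad\E_t\|e_{t+h}-e_t\|_R^2\le ChV_t^2.
\]
Taylor's formula proves the second bound in~\eqref{eq:inverse}.
\end{proof}

We next compare the errors with the two-point motion of the exact flow. For integers $a\ge0$ and $M\ge1$, set
\[
g_t^{(j)}:=\varphi_{a,t}(X_a^{(j)})-\varphi_{a,t}(\bar X_a^{(j)}),\qquad\mathcal R_a:=\max_{t\in[a,a+M]\cap h\Z}\|e_t-g_t\|_R.
\]
For a Level-$L$ point $t\in[a,a+M)$, let $\zeta_t$ be the supremum of $|Y_t-\varphi_{a,s}(Y_a)|$ over real $s\in[t,t+h]$ and over the following trajectories $Y$: all iterates, $\Xr$, and all Level-$L$ Euler--Maruyama trajectories started at time $a$.

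\begin{lemma}\label{lem:block}
For each $q>0$ there is $C_M$, depending on $M$ and $q$, such that
\[
(\E_a\zeta_t^q)^{1/q}\le C_Mh^{1/2},\qquad(\E_a\mathcal R_a^q)^{1/q}\le C_M\eta V_a,\qquad\Bigl(\E_a\max_{a\le s\le a+M}V_s^q\Bigr)^{1/q}\le C_MV_a.
\]
\end{lemma}

\begin{proof}
We may assume $q\ge2$, and we let constants depend on $M$ and $q$. Let $\kappa=\sum_t\bar\kappa_t$, summed over the block $[a,a+M)$. Apply Lemma~\ref{lem:tree} with weight $1$, the maximum norm, and reduced differences. It shows that every iterate stays within $C(\ee^{C\kappa}-1)$ of the fine trajectory with the same value at time $a$. An Euler--Maruyama step on $I$ has local error at most $C|I|\omega_I$, so the Euler--Maruyama trajectories on every level stay within $C\kappa$ of the exact flow. Thus $\zeta_t\le C\kappa\ee^{C\kappa}+C\omega_{[t,t+h]}$, and~\eqref{eq:kappa} gives the first bound.

Choose lifts for which all $e_a^{(j)}$ are reduced, and put $y_t:=e_t-g_t$. Then $|g_s^{(j)}|\le C|e_a^{(j)}|$, $\|e_a\|_R\le CV_a$, and $V_t\le CV_a+\|y_t\|_R$. With $u_s:=\varphi_{a,s}(\bar X_a^{(j)})$, we have $\dot g_s^{(j)}=b(u_s+g_s^{(j)})-b(u_s)$. Since $b''$ is bounded, for $s\in[t,t+h]$,
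\[
\bigl|b(X_t^{(j)})-b(\bar X_t^{(j)})-\dot g_s^{(j)}\bigr|\le B|y_t^{(j)}|+C(h+\zeta_t)|e_a^{(j)}|.
\]
The sequences $(\Gamma_t^{(j-1)}\sigma Z_t)_j$ in~\eqref{eq:rec} are martingale differences of norm at most $CR|Z_t|V_t$. Let $m_t$ be the conditional $L^q$ norm of the maximum of $\|y_s\|_R$ over Level-$L$ points $s\in[a,t]$. Minkowski's inequality and the Burkholder inequality in Hilbert space give
\[
m_t\le Ch\sum_{a\le s<t}\bigl[m_s+(h^{1/2}+\eta)V_a\bigr]+C\Bigl(\eta^2h\sum_{a\le s<t}(V_a+m_s)^2\Bigr)^{1/2},
\]
with sums over Level-$L$ points. Since $h^{1/2}\le\eta$, we obtain $m_t^2\le C\eta^2V_a^2+Ch\sum_{s<t}m_s^2$. Gronwall's inequality proves the second bound. The third follows from $\max_sV_s\le C(1+\sum_t\chi_t)(V_a+\mathcal R_a)$.
\end{proof}

\subsection{Growth and saturation}

Let $\delta\in(0,1)$. We call an integer time $a$ \emph{saturated at index} $j\in\{-1,\dots,k\}$ if
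\begin{equation}\label{eq:sat}
|e_a^{(j)}|_\T>\delta\qquad\text{and}\qquad R^{j+1}\ge\delta V_a.
\end{equation}
This implies $\delta R^{j+1}\le V_a\le\delta^{-1}R^{j+1}$. If no such index exists, $a$ is \emph{unsaturated}. At unsaturated times, the weighted error grows at least like a tangent vector.

\begin{lemma}\label{lem:unsat}
Let $c_d:=(32d)^{-1/2}$. For each $M$ there is $\delta\in(0,1)$ with the following property. If $R\ge2\delta^{-2}$ and $a$ is unsaturated, there are an $\mathcal F_a$-measurable point $o$ and unit vector $v$ such that
\[
\Pp_a\bigl(V_{a+M}\ge c_d|D\varphi_{a,a+M}(o)v|\,V_a\bigr)\ge1-C_M\eta^2.
\]
\end{lemma}

\begin{proof}
Take all $e_a^{(j)}$ reduced, and let $\mathcal J:=\{j\le k:R^{j+1}\ge\delta V_a\}$. Since $a$ is unsaturated, $-1\notin\mathcal J$, and $|e_a^{(j)}|_\T\le\delta$ for $j\in\mathcal J$. The other indices contribute at most $C\delta^2V_a^2$ to $V_a^2$. Choose $\delta\le r_M$ so small that $C\delta^2\le1/2$. The matrix $\sum_{j\in\mathcal J}R^{2(j+1)}e_a^{(j)}\otimes e_a^{(j)}$ then has trace at least $V_a^2/2$. It therefore dominates $\frac{V_a^2}{2d}\,v\otimes v$, where $v$ is a top unit eigenvector.

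Put $o:=\bar X_a^{(k)}$. For the error rule, $\bar X_a^{(j)}=o$. For the increment rule and $j\in\mathcal J$,
\[
|\bar X_a^{(j)}-o|_\T\le\sum_{i>j}R^{-(i+1)}V_a\le\frac2{\delta R}\le\delta.
\]
Thus~\eqref{eq:near} applies to every $j\in\mathcal J$. With $\Phi:=D\varphi_{a,a+M}(o)$, it yields
\[
V_{a+M}\ge\frac12\Bigl(\sum_{j\in\mathcal J}R^{2(j+1)}|\Phi e_a^{(j)}|^2\Bigr)^{1/2}-\mathcal R_a\ge2c_d|\Phi v|V_a-\mathcal R_a.
\]
Since $|\Phi v|\ge\ee^{-BM}$, Lemma~\ref{lem:block} and Markov's inequality complete the proof.
\end{proof}

A saturated error can grow only by a bounded factor. The next lemma shows that $V$ can nevertheless keep growing, through the following iterate.

\begin{lemma}\label{lem:sat}
Fix $L$, $M$, $\delta$, $\eta\le\eta_L$, and $\Theta>1$. There is $c>0$, depending on these parameters, such that for all sufficiently small $h$,
\[
\Pp_a(V_{a+M}\ge\Theta V_a)\ge c\qquad\text{whenever $a$ is saturated at an index $j<k$.}
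\]
\end{lemma}

\begin{proof}
By~\eqref{eq:inverse}, $\ee^{-Ct}V_t^{-1}$ is a supermartingale along Level-$L$ points. Let $\mathcal A$ be the event that $V_t\ge\Theta'V_a$ at some Level-$L$ point of $[a,a+1]$, where $\Theta':=2\ee^{CM}\Theta$. Optional stopping and Markov's inequality give $\Pp_a(V_{a+M}\ge\Theta V_a)\ge\frac12\Pp_a(\mathcal A)$. To bound $\Pp_a(\mathcal A)$ from below, consider
\[
\mathcal M:=h^{-1}\sum_t\Gamma_t^{(j)}\sigma Z_t.
\]
In this proof, all sums run over the Level-$L$ points of $[a,a+1)$.

Outside $\mathcal A$, we have $R^{-(j+2)}V_t\le\Theta'h/(\delta\eta)$ at all Level-$L$ points of $[a,a+1]$, by~\eqref{eq:sat}. This quantity bounds $|e_t^{(j+1)}|_\T$ and, by~\eqref{eq:inverse}, the increments of $e^{(j+1)}$. For small $h$, the lift of $e^{(j+1)}$ thus stays within $O(h)$ of a single lattice point. Summing component $j+1$ of~\eqref{eq:rec} gives
\[
|\mathcal M|\le\frac{C\Theta'}{\delta\eta}\Bigl(1+\sum_t\chi_t\Bigr)\qquad\text{outside }\mathcal A.
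\]
The sum $\sum_t\chi_t$ has bounded mean and variance $O(h)$. Hence there is $C_1$, independent of $h$, such that
\begin{equation}\label{eq:AM}
\Pp_a(\mathcal A)\ge\Pp_a(|\mathcal M|>C_1)-Ch.
\end{equation}

Define $\widehat\Gamma_t$ and $\widehat{\mathcal M}$ by replacing $X^{(j)}$ and $\bar X^{(j)}$ with the Level-$L$ Euler--Maruyama trajectories that have the same values at time $a$. Orthogonality of martingale differences and the bound on $\zeta_t$ give $\E_a|\mathcal M-\widehat{\mathcal M}|^2\le Ch$. Condition on $\mathcal F_a$ and on the Level-$L$ Brownian increments. This determines all $\widehat\Gamma_t$. The $Z_t$ remain independent Gaussian vectors, with covariance
\[
\frac{h^3}{12}\Bigl(1-\frac{h_0^2}{h^2}\Bigr)\mathrm{Id}\ge\frac{h^3}{16}\,\mathrm{Id}.
\]
Thus $\widehat{\mathcal M}$ is conditionally Gaussian. The trace of its covariance is at least $Q/16$, where $Q:=h\sum_t\|\widehat\Gamma_t\sigma\|^2$.

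For $j\ge0$, Lemma~\ref{lem:block} gives $\E_aQ=\mathsf q(X_a^{(j)},\bar X_a^{(j)})+O(h^{1/2})$, with the continuous function
\[
\mathsf q(x,y):=\E\int_0^1\bigl\|[b'(\varphi_s(x))-b'(\varphi_s(y))]\sigma\bigr\|^2\dd s.
\]
Suppose that $\mathsf q(y+z,y)=0$. By full support, we can move $\varphi_s(y)$ to any point in an arbitrarily short time, while the difference of the two trajectories stays close to $z$. Hence $b'(\cdot+z)=b'$. Then $b(\cdot+z)-b$ is constant with mean zero, and Assumption~\ref{ass} forces $z\in\Z^d$. By compactness, $\mathsf q\ge c$ on $\{|x-y|_\T\ge\delta\}$. For $j=-1$, the term $b'(\varphi_s(x))$ is absent, and the same bound holds because $b'\not\equiv0$.

Since $Q$ is bounded, $\Pp_a(Q\ge c)\ge c$ for small $h$. A Gaussian vector whose covariance has trace at least $c/16$ exceeds $C_1+1$ in norm with probability bounded below, whatever its mean. Therefore $\Pp_a(|\mathcal M|>C_1)\ge c-Ch$, and~\eqref{eq:AM} proves the lemma.
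\end{proof}

\section{Error estimates and iteration counts on long time intervals}\label{sec:long}

\subsection{Upper bounds}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, the following bounds hold for all grid hierarchies and all $k\ge0$, with constants independent of $L$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\lambda<0$ and $0<p<p_*$, there is $C$ such that, for all integers $n\ge0$,
\[
\E\max_{n\le t\le n+1}|X_t^{(k)}-\Xr_t|_\T^p\le(Ch)^{p(k+1)}.
\]
\item If $\lambda\ge0$ and $\gamma>0$, there are $p\in(0,1]$ and $C$ such that, for all $T>0$,
\[
\E\max_{t\le T}|X_t^{(k)}-\Xr_t|_\T^p\le\ee^{p(\lambda+\gamma)T}(Ch)^{p(k+1)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We use the error rule and fix $\eta$ below. The errors are bounded, so after enlarging $C$ it suffices to treat $h\le\eta^2$.

(i) Put $E_t^{(j)}:=R^{j+1}|e_t^{(j)}|_\T$. Lemmas~\ref{lem:sync} and~\ref{lem:block} give
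\begin{equation}\label{eq:contract}
\E_a(E_{a+M}^{(k)})^p\le\bigl(C\ee^{-cM}+C_M\eta^p\bigr)V_a^p.
\end{equation}
We claim that $\E(E_a^{(j)})^p\le4^{p(j+1)}$ for all $j\ge-1$ and all multiples $a$ of $M$. This is clear for $a=0$ and for $j=-1$. Suppose that it holds at time $a$. Since $V_a\le2\max_{-1\le j\le k}2^{k-j}E_a^{(j)}$,
\[
\E V_a^p\le2^p\sum_{j=-1}^k2^{p(k-j)}4^{p(j+1)}\le C_p4^{p(k+1)}.
\]
Choose $M$, and then $\eta$, so that the bracket in~\eqref{eq:contract} is at most $1/C_p$. Since $k$ is arbitrary, the claim holds at time $a+M$. The last bound of Lemma~\ref{lem:block} now gives
\[
\E\max_{a\le t\le a+M}|e_t^{(k)}|_\T^p\le C(4/R)^{p(k+1)}.
\]

(ii) By~\eqref{eq:lambda}, we can choose $M$ with $\sup_x\E\log(1+\pi\|\Phi_M(x)\|)\le(\lambda+\gamma/2)M$. For small $p>0$, it follows that
\[
\sup_x\E(1+\pi\|\Phi_M(x)\|)^p<\ee^{p(\lambda+\gamma)M}.
\]
Define $\widetilde V$ like $V$, with $|e^{(j)}|_\T\wedge r_M$ in place of $|e^{(j)}|_\T$ for $j\ge0$. Then $V\le C_M\widetilde V$. A truncated error that equals $r_M$ cannot increase, and~\eqref{eq:near} applies to the others. Hence
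\[
\widetilde V_{a+M}\le\bigl(1+\pi\|D\varphi_{a,a+M}(\Xr_a)\|\bigr)\widetilde V_a+\mathcal R_a.
\]
For small $\eta$, Lemma~\ref{lem:block} gives $\E_a\widetilde V_{a+M}^p\le\ee^{p(\lambda+\gamma)M}\widetilde V_a^p$. Iterating and summing over the blocks, we obtain $\E\max_{t\le T}V_t^p\le C\ee^{p(\lambda+\gamma)T}$. Finally, $|e_t^{(k)}|_\T\le R^{-(k+1)}V_t$.
\end{proof}

\subsection{Lower bounds}

Given $\varepsilon_*>0$, let $T_k$ be the first integer time $t$ at which $|e_t^{(k)}|_\T>\varepsilon_*$.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass} hold, and fix $L$ and either stopping rule. In each case below there are $\varepsilon_*,h_*,C>0$ such that, for $h\le h_*$, all $T_k$ are almost surely finite and the stated bounds hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\lambda<0$ and $p>p_*$, then
\[
\limsup_{k\to\infty}\frac{\log T_k}k\le p\log\frac Ch\quad\text{a.s.},\qquad\sup_t\Pp(|e_t^{(k)}|_\T>\varepsilon_*)\ge\Bigl(\frac hC\Bigr)^{p(k+1)}\quad\text{for all }k.
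\]
\item If $0<\gamma<\lambda$, then
\[
\limsup_{k\to\infty}\frac{T_k}k\le\frac{\log(C/h)}{\lambda-\gamma}\quad\text{a.s.},\qquad\sup_t\Pp(|e_t^{(k)}|_\T>\varepsilon_*)\ge\frac1C\quad\text{for all }k.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The parameters are chosen in this order: $M$, then $\delta$ from Lemma~\ref{lem:unsat}, then $\eta\le\eta_L$, and finally $h_*$. Put $\varepsilon_*:=\delta/3$ and
\[
S_n:=\log V_{nM},\quad\Delta_n:=S_{n+1}-S_n,\quad w:=\log\frac1\delta,\quad u_i:=i\log R+w,\quad\bar s:=(k+1)\log R-w.
\]
Lemma~\ref{lem:block} and~\eqref{eq:inverse} give
\begin{equation}\label{eq:expmom}
\E_{nM}\,\ee^{|\Delta_n|}\le C_M.
\end{equation}
Let $\tau$ be the first $n$ with $S_n\ge\bar s$. We record three facts.
\begin{enumerate}[label=(\alph*)]
\item The indices $j<k$ contribute at most $CR^k$ to $V$. For small $h$, the inequality $S_n\ge\bar s$ therefore implies $|e_{nM}^{(k)}|_\T>\varepsilon_*$. In particular, $T_k\le M\tau$.
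\item If $S_n<\bar s$ and $nM$ is saturated at $j$, then $j<k$ and $u_{j+1}-2w\le S_n\le u_{j+1}$. By Lemma~\ref{lem:sat}, we then have $\Delta_n\ge2w+1$ with conditional probability at least some $c_0>0$ that is independent of $h$ and $k$.
\item Let $\psi(S_n)$ be bounded. Suppose that its conditional drift $\E_{nM}\psi(S_{n+1})-\psi(S_n)$ is at least $\mu>0$ on $\{S_n<\bar s\}$, and at least $-C'$ otherwise. Averaging over $n$ gives $\sup_n\Pp(S_n\ge\bar s)\ge\mu/(\mu+C')$.
\end{enumerate}

(i) Since $\Lambda(p)>0$, Lemma~\ref{lem:tangent} gives $M$ with $\E(c_d|\Phi_M(x)v|)^p\ge4$ for all $x$ and all unit $v$. The integrand is at most $\ee^{pBM}$. For small $\eta$, the exceptional event in Lemma~\ref{lem:unsat} thus contributes at most $1$. So does the event that the integrand is less than $1$. At unsaturated times we obtain
\begin{equation}\label{eq:double}
\E_{nM}\bigl[\ee^{p(\Delta_n\wedge BM)}\mathbf 1_{\{\Delta_n\ge0\}}\bigr]\ge2.
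\end{equation}
Let $D:=\max\{BM,2w+1\}$, and define
\[
\psi(s):=\ee^{ps}(2/c_0)^{\#\{i\ge0:\,u_i<s\}}\qquad\text{for }0\le s\le\bar s+D.
\]
Extend $\psi$ as a constant for larger $s$. It is nondecreasing, and for small $h$ we have $1\le\psi\le\psi_{\max}\le(C/h)^{p(k+1)}$. On $\{S_n<\bar s\}$,
\[
\E_{nM}\psi(S_{n+1})\ge2\psi(S_n)\ge\psi(S_n)+1.
\]
This follows from~\eqref{eq:double} at unsaturated times and from (b) at saturated times. Optional stopping gives $\E\tau\le\psi_{\max}$, so $\Pp(\tau>k^2\psi_{\max})\le k^{-2}$. The Borel--Cantelli lemma and (a) prove the first bound. The second follows from (a) and (c), with $\mu=1$ and $C'=\psi_{\max}$.

(ii) By Lemma~\ref{lem:tangent}, choose $M$ such that $\E\log(c_d|\Phi_M(x)v|)\ge\mu+1$ for all $x$ and all unit $v$, where $\mu:=(\lambda-\gamma)M$. For small $\eta$, Lemma~\ref{lem:unsat} and~\eqref{eq:expmom} give $\E_{nM}\Delta_n\ge\mu$ at unsaturated times. By~\eqref{eq:expmom} and Taylor expansion, there is $\theta\in(0,1/2]$ such that also $\E_{nM}\ee^{-\theta\Delta_n}\le1$ at these times. For a constant $\Xi>0$, set
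\[
\psi_i(s):=\max\{0,1-\ee^{-\theta(s-u_i)}\},\qquad\psi(s):=s+\Xi\sum_{i\ge0}\psi_i(s).
\]
At an unsaturated time, every $\psi_i(S_n)$ has nonnegative drift. Hence $\psi(S_n)$ has drift at least $\mu$.

Now consider a saturated time as in (b). The drift of $S_n$ is at least $-C_M$. For $i\ge j+1$ we have $\psi_i(S_n)=0$, so these terms have nonnegative drift. The drift of $\psi_{j+1}(S_n)$ is at least $c_0(1-\ee^{-\theta})$. The terms with $i\le j$ have total drift at least
\[
-\sum_{i\le j}\E_{nM}\ee^{-\theta(S_{n+1}-u_i)}\ge-C_M\ee^{2\theta w}\sum_{m\ge1}R^{-\theta m},
\]
which tends to zero with $h$. Take $\Xi:=2(\mu+C_M)/(c_0(1-\ee^{-\theta}))$. For small $h$, the drift of $\psi(S_n)$ is then at least $\mu$ on all of $\{S_n<\bar s\}$.

The function $\psi$ is increasing and Lipschitz, uniformly for small $h$. It satisfies $\psi(0)=0$ and $\psi(\bar s)\le(k+1)(\log R+\Xi)$. By~\eqref{eq:expmom}, the martingale part of $\psi(S_n)$ has fourth moment at most $Cn^2$. On $\{\tau>n\}$, this martingale is at most $\psi(\bar s)-n\mu$. For every $\gamma'>0$ we obtain
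\[
\Pp(\tau>n)\le C_{\gamma'}n^{-2}\qquad\text{if }n\ge(1+\gamma')(k+1)(\log R+\Xi)/\mu.
\]
The Borel--Cantelli lemma, (a), and $\gamma'\to0$ prove the first bound. For fixed $k$ and $h$, the sequence $S_n$ is bounded, and the drift of $\psi(S_n)$ is always at least $-C$. Facts (a) and (c) give the second bound.
\end{proof}

\subsection{Iteration counts and mean-square convergence}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and fix $L\ge1$ and $\gamma\in(0,1)$. There is $h_*>0$ such that the following holds almost surely for every $h\le h_*$, all coarsening factors, every tolerance $\varepsilon\in(0,h_*]$, and both stopping rules.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\lambda<0$, then
\[
\frac{1-\gamma}{p_*\log(1/h)}\le\liminf_{T\to\infty}\frac{K(T,\varepsilon)}{\log T}\le\limsup_{T\to\infty}\frac{K(T,\varepsilon)}{\log T}\le\frac{1+\gamma}{p_*\log(1/h)}.
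\]
\item If $\lambda>0$, then
\[
\frac{(1-\gamma)\lambda}{\log(1/h)}\le\liminf_{T\to\infty}\frac{K(T,\varepsilon)}T\le\limsup_{T\to\infty}\frac{K(T,\varepsilon)}T\le\frac{(1+\gamma)\lambda}{\log(1/h)}.
\]
\item If $\lambda=0$, then $\limsup_{T\to\infty}K(T,\varepsilon)/T\le\gamma/\log(1/h)$.
\end{enumerate}
The upper bounds hold for every $\varepsilon>0$, with $h_*$ independent of $L$.
\end{theorem}

\begin{proof}
Under either rule, $K(T,\varepsilon)>k$ implies that iterate $k$ or $k+1$ is farther than $\varepsilon/2$ from $\Xr$ somewhere in $[0,T]$. Let $\lambda<0$, $p<p_*$, and $Ch<1$. Theorem~\ref{thm:upper}(i) gives
\begin{equation}\label{eq:tail}
\Pp(K(T,\varepsilon)>k)\le2\lceil T\rceil(2/\varepsilon)^p(Ch)^{p(k+1)}.
\end{equation}
Apply the Borel--Cantelli lemma along $T=2^i$ and use monotonicity in $T$. This yields
\[
\limsup_{T\to\infty}\frac{K(T,\varepsilon)}{\log T}\le\frac1{p\log(1/(Ch))}.
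\]
For $\lambda\ge0$ and $\gamma'>0$, Theorem~\ref{thm:upper}(ii) and the same argument along integer $T$ yield
\[
\limsup_{T\to\infty}\frac{K(T,\varepsilon)}T\le\frac{\lambda+\gamma'}{\log(1/(Ch))}.
\]

If $\varepsilon\le\varepsilon_*$, the definition of $K$ gives $T<T_{K(T,\varepsilon)}$. All $T_k$ are finite, so $K(T,\varepsilon)\to\infty$. Theorem~\ref{thm:lower} therefore gives, for $\lambda<0$ and $\lambda>0$ respectively,
\[
\liminf_{T\to\infty}\frac{K(T,\varepsilon)}{\log T}\ge\frac1{p'\log(C/h)}\quad(p'>p_*),\qquad\liminf_{T\to\infty}\frac{K(T,\varepsilon)}T\ge\frac{\lambda-\gamma'}{\log(C/h)}.
\]
Take $p$ and $p'$ close to $p_*$, take $\gamma'$ small, and then take $h_*$ small.
\end{proof}

The same estimates describe the time-uniform mean-square error
\[
\mathcal E_k:=\sup_{t\ge0}\bigl(\E|X_t^{(k)}-\Xr_t|_\T^2\bigr)^{1/2},
\]
which is the analogue of the quantity estimated in~\cite{ZX}.

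\begin{cor}\label{cor:ms}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\lambda<0$, $0<p<p_*$, and $p\le2$, then $\mathcal E_k\le(Ch)^{p(k+1)/2}$ for all $k$, with $C$ independent of $L$.
\item If $\lambda<0$ and $p_*\le2$, then $\lim_{h\to0}\log\mathcal E_k/\log h=(k+1)p_*/2$ for fixed $L$ and $k$.
\item If $\lambda>0$ and $L$ is fixed, then $\mathcal E_k\ge c>0$ for all $k$ and all sufficiently small $h$.
\end{enumerate}
\end{cor}

\begin{proof}
The errors are bounded, so Theorem~\ref{thm:upper}(i) implies (i). Moreover,
\[
\mathcal E_k^2\ge\varepsilon_*^2\sup_t\Pp(|e_t^{(k)}|_\T>\varepsilon_*)
\]
for the error rule. Part (ii) follows from (i) and Theorem~\ref{thm:lower}(i), by letting $p\to p_*$ from both sides. Part (iii) follows from Theorem~\ref{thm:lower}(ii).
\end{proof}

\begin{remark}
On the circle, $p_*=1$ by Remark~\ref{rem:examples}. In the limit of Theorem~\ref{thm:main}, the count is then $\log T/\log(1/h)$ for every drift of minimal period one and every nonzero noise intensity. The time-uniform mean-square order is $(k+1)/2$. This is half the order $k+1$ obtained in~\cite{ZX} for linear equations with regular noise, and the loss comes from rare excursions of order one. The threshold $h_*$ depends on the synchronization time and may be very small for metastable systems.
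\end{remark}

\section{Stochastic reaction--diffusion equations}\label{sec:spde}

We now consider, on the circle $\T^1$,
\begin{equation}\label{eq:spde}
\mathrm du=(Au+f(u))\dd t+\sigma\dd W,\qquad u(0)=0,\qquad A:=\nu\partial_x^2-1.
\end{equation}
Here $\nu,\sigma>0$, $W$ is a cylindrical Wiener process on $L^2(\T^1)$, and $f\in C_b^2(\R)$ is arbitrary. For example, $f$ may be a large multiple of $\tanh$. The deterministic equation is then bistable, and $A+f'(0)$ can have any number of positive eigenvalues.

Let $O_t:=\sigma\int_0^t\ee^{(t-s)A}\dd W_s$. On $C(\T^1)$, we use the iteration~\eqref{eq:fas}--\eqref{eq:update} with the exponential Euler propagators
\[
G_{[s,t]}(x):=\ee^{(t-s)A}\bigl(x+(t-s)f(x)\bigr)+O_t-\ee^{(t-s)A}O_s,
\]
whose noise increments are exact. The count $K$ is defined with the supremum norm. In this section $B:=\|f'\|_\infty$, and $\varphi$ and $P_t$ denote the flow and the transition semigroup of~\eqref{eq:spde}.

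The next lemma replaces Lemma~\ref{lem:sync}. The idea of deriving synchronization from order preservation and ergodicity is known; see~\cite{ButS}.

\begin{lemma}\label{lem:spdesync}
For $x,y\in C(\T^1)$ and $t\ge0$,
\[
\E\|\varphi_t(x)-\varphi_t(y)\|_\infty\le C\ee^{-ct}(1+\|x\|_\infty+\|y\|_\infty)^2\|x-y\|_\infty.
\]
\end{lemma}

\begin{proof}
Write $\|\cdot\|$ for the $L^2$ norm. On $[0,1]$, the process $\varphi_t(x)+(1-t)\ee^{tA}(y-x)$ starts at $y$ and ends at $\varphi_1(x)$. It solves~\eqref{eq:spde} with an additional drift of norm at most $C\|x-y\|$. Girsanov's theorem~\cite{DZ} gives a density $\mathcal Z$ such that
\[
P_1\psi(y)=\E[\mathcal Z\psi(\varphi_1(x))],\qquad\max\{\E\mathcal Z^2,\E\mathcal Z^{-1}\}\le\ee^{C\|x-y\|^2}.
\]
For $x,y$ in any ball, the laws $P_1(x,\cdot)$ and $P_1(y,\cdot)$ thus have a common part whose mass is bounded below. In addition, $\E\|\varphi_t(x)\|\le\ee^{-t}\|x\|+C$. Under these two conditions, Harris' theorem~\cite{HMS} provides an invariant measure $\mu$ with
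\[
\|P_t(x,\cdot)-\mu\|_{\mathrm{TV}}\le C\ee^{-ct}(1+\|x\|).
\]

Let $\ell(u):=\int_{\T^1}u$ and $\psi_t:=P_t\ell-\mu(\ell)$. Since $\E\|\varphi_t(x)\|^4\le C(1+\|x\|)^4$, the Cauchy--Schwarz inequality gives $|\psi_t(x)|\le C\ee^{-ct}(1+\|x\|)^2$. For $\|x-y\|\le1$ we use the identity $P_{t+1}\ell(y)-P_{t+1}\ell(x)=\E[(\mathcal Z-1)\psi_t(\varphi_1(x))]$. Otherwise we use the bound on $\psi_{t+1}$ directly. In both cases,
\[
|P_{t+1}\ell(y)-P_{t+1}\ell(x)|\le C\ee^{-ct}(1+\|x\|+\|y\|)^2\|x-y\|.
\]

If $x\le y$, then $z_t:=\varphi_t(y)-\varphi_t(x)$ solves a linear heat equation with bounded potential. Hence $z_t\ge0$ and
\[
\|z_{t+2}\|_\infty\le\ee^B\|\ee^Az_{t+1}\|_\infty\le C\ell(z_{t+1}).
\]
Taking expectations proves the lemma for ordered pairs and times at least $2$. Shorter times follow from the Lipschitz bound on the flow. A general pair lies between $x\wedge y$ and $x\vee y$.
\end{proof}

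\begin{theorem}\label{thm:spde}
Fix $L\ge1$ and $\vartheta\in(0,1/4)$. There is $C$ such that the exponential Euler F-MGRIT iterates for~\eqref{eq:spde} satisfy
\[
\E\max_{n\le t\le n+1}\|X_t^{(k)}-\Xr_t\|_\infty^2\le(Ch^\vartheta)^{k+1}
\]
for all integers $k,n\ge0$, all $h$, and all coarsening factors. If $Ch^\vartheta<1$, then $K(T,\varepsilon)=O(\log T)$ almost surely for every $\varepsilon>0$.
\end{theorem}

\begin{proof}
Write $\vartheta=\alpha p$ with $\alpha\in(0,1/4)$ and $p\in(0,1)$.

\emph{Regularity of the iterates.} Induction on the level in~\eqref{eq:fas} shows that, for $I=[s,t]$,
\[
\Psi_I^{(j)}(y)-O_t=\ee^{|I|A}(y-O_s)+\sum_{I'\subset I}|I'|\,\ee^{(t-s_{I'})A}f_{I'}
\]
for some functions with $\|f_{I'}\|_\infty\le2\|f\|_\infty$. Composing these identities expresses $F_{r,s}(X_r^{(j)})-O_s$ as such a sum over distinct cells in $[0,s]$. We have $\|\ee^{tA}\|_{C\to C^{2\alpha}}\le Ct^{-\alpha}\ee^{-t/2}$, and this function is decreasing and integrable. Each level therefore contributes a bounded amount, so
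\begin{equation}\label{eq:apriori}
\|F_{r,s}(X_r^{(j)})-O_s\|_{C^{2\alpha}}+\|\Xr_s-O_s\|_{C^{2\alpha}}\le C\qquad\text{for all }r\le s,\ j\ge0.
\end{equation}
In particular, the errors are bounded. It suffices to estimate their $p$th moments for small $h$.

\emph{Interlevel estimates.} On a block $[a,a+M]$, let
\[
N:=1+\sup_t\|O_t\|_{C^{2\alpha}}+\sup_{s\ne t}|t-s|^{-\alpha}\|O_t-O_s\|_\infty,
\]
with suprema over real times. The H\"older regularity of $O$ and Fernique's theorem~\cite{DZ} give $N\le C\|O_a\|_{C^{2\alpha}}+N'$. Here $N'$ is independent of $\mathcal F_a$ and has Gaussian tails, uniformly in $a$.

Let $I=[s,t]$ be a cell in the block. Let $x,y$ satisfy the bound in~\eqref{eq:apriori} at time $s$, and put $x_r:=F_{s,r}(x)$ and $y_r:=F_{s,r}(y)$. Then $\|x_r-x\|_\infty\le CN|I|^\alpha$, and
\[
D_I(x)=h_0\sum_{r\in[s,t)}\ee^{(t-r)A}\bigl[f(x_r)-\ee^{(r-s)A}f(x)\bigr].
\]
Hence $\|D_I(x)\|_\infty\le CN|I|^{1+\alpha}$. Write $f(x_r)-f(y_r)=m_r(x_r-y_r)$, where $m_r:=\int_0^1f'(\theta x_r+(1-\theta)y_r)\dd\theta$. We have
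\[
\|m_r-m_s\|_\infty\le CN|I|^\alpha,\qquad\|m_s\|_{C^{2\alpha}}\le CN,\qquad\|x_r-y_r-\ee^{(r-s)A}(x-y)\|_\infty\le C|I|\,\|x-y\|_\infty.
\]
The heat kernel representation gives the commutator bound
\begin{equation}\label{eq:comm}
\|m\,\ee^{\tau A}z-\ee^{\tau A}(mz)\|_\infty\le C\tau^\alpha\|m\|_{C^{2\alpha}}\|z\|_\infty.
\end{equation}
Thus Lemma~\ref{lem:tree} applies with $\kappa_I=CN|I|^{1+\alpha}$, and $\kappa\le C_MNh^\alpha$.

Now let $x=X_a^{(k)}$ and $y=\Xr_a$. The computation for $\|D_I(x)\|_\infty$, with an integral in place of the sum, bounds the local error of a Level-0 step by $CNh_0^{1+\alpha}$. The fine and exact trajectories from $x$, and likewise from $y$, therefore stay within $C_MNh^\alpha$ of each other. Consequently, the fine difference and the exact difference solve linear equations whose potentials differ by at most $C_MNh^\alpha$. By~\eqref{eq:comm}, their propagators over a Level-0 cell differ by at most $C_MNh^\alpha h_0$ in operator norm. Both have norm at most $\ee^{Bh_0}$, and telescoping gives
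\begin{equation}\label{eq:fineexact}
\|F_{a,a+M}(x)-F_{a,a+M}(y)\|_\infty\le\|\varphi_{a,a+M}(x)-\varphi_{a,a+M}(y)\|_\infty+C_MNh^\alpha\|x-y\|_\infty.
\end{equation}

\emph{Contraction.} Let $h^\alpha\le\eta\le1$ and $R:=\eta h^{-\alpha}$. Put
\[
E_t^{(j)}:=R^{j+1}\|X_t^{(j)}-\Xr_t\|_\infty,\qquad E_t^{(-1)}:=1,\qquad E_a^*:=\max_{-1\le j\le k}E_a^{(j)}.
\]
Lemma~\ref{lem:tree} in the maximum norm and~\eqref{eq:fineexact} give
\[
E_{a+M}^{(k)}\le R^{k+1}\|\varphi_{a,a+M}(x)-\varphi_{a,a+M}(y)\|_\infty+C_M\eta N\ee^{C_M\eta N}E_a^*,
\]
as well as $\max_{a\le t\le a+M}E_t^{(k)}\le C_M\ee^{C_M\eta N}E_a^*$. Set $\mathcal W_a:=\exp\|O_a\|_{C^{2\alpha}}$. For $\eta$ small in terms of $M$, Lemma~\ref{lem:spdesync} and~\eqref{eq:apriori} yield
\[
\E_aE_{a+M}^{(k)}\le(C\ee^{-cM}+C_M\eta)\,\mathcal W_a^{1/2}E_a^*.
\]
Since $\ee^{MA}$ has norm at most $\ee^{-1}$ on $C^{2\alpha}$, Fernique's theorem also gives
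\[
\bigl(\E_a\mathcal W_{a+M}^{1/(1-p)}\bigr)^{1-p}\le C\mathcal W_a^{1/2},\qquad\overline{\mathcal W}:=\sup_a\E\mathcal W_a<\infty,
\]
with $C$ independent of $M$. By H\"older's inequality, we can choose $M$ and then $\eta$ so that
\[
\E_a\bigl[\mathcal W_{a+M}(E_{a+M}^{(k)})^p\bigr]\le\frac12\,\mathcal W_a\sum_{j=-1}^k(E_a^{(j)})^p.
\]
Induction over the blocks gives $\E[\mathcal W_a(E_a^{(k)})^p]\le2^{k+1}\overline{\mathcal W}$ for all $k\ge-1$ and all multiples $a$ of $M$. Hence
\[
\E\max_{a\le t\le a+M}\|X_t^{(k)}-\Xr_t\|_\infty^p\le C(2R^{-p})^{k+1}\le(Ch^\vartheta)^{k+1}.
\]
The iteration count follows as in the proof of Theorem~\ref{thm:main}, from the analogue of~\eqref{eq:tail}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For generic additive-noise diffusions on the torus with $\lambda\ne0$ and a small coarsest step, the long-time cost of parareal and F-MGRIT is determined by the linearized flow. If $\lambda<0$, each further iteration multiplies the resolved time horizon by $h^{-p_*+o(1)}$ on average. If $\lambda>0$, each iteration adds only $(1+o(1))\log(1/h)/\lambda$ to it on average. For any fixed number of levels, the intermediate levels and the coarsening factors do not affect these leading terms. For the scalar reaction--diffusion equation~\eqref{eq:spde}, the logarithmic upper bound holds without a smallness condition on the reaction term.

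Several questions remain open. The count for $\lambda=0$ is not determined, and our lower bounds are not uniform in the number of levels. In infinite dimensions we have proved only an upper bound, for exponential coarse propagators. Implicit Euler coarse propagators would require combining the present argument with modal estimates such as those of~\cite{ZX}.

\end{document}
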